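# A LARGE DEVIATION TRANSFER FROM WHITE NOISE TO SAMPLES WITH TWO MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations, in any dimension, with mean $\theta$ and second moment operator at most the identity. To every real statistic of the Gaussian model with mean $\theta$ and sample size $(1-\varepsilon)n$ we associate an estimator, built from U-statistics, whose two tails are everywhere at most $320\varepsilon^{-2}$ times those of the Gaussian statistic. For Hilbert-valued statistics the same holds for complements of balls, up to universal factors in the probability, the radius and the sample size. We give applications to quadratic functionals and to the mean of a random vector.

**Résumé.** Lorsque l'opérateur des moments d'ordre deux admet une borne connue, nous transférons du modèle gaussien à l'échantillon, à des constantes près, les inégalités de déviation de toute statistique réelle ou hilbertienne.

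**AMS Subject Classification.** 60F10, 62G05, 62B15.

*Keywords and phrases:* Large deviations, U-statistics, white noise, heavy tails.

## 1. Introduction and main result

Let $\Lambda$ be a finite or countable set, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the scalar product and norm of $\ell^2(\Lambda)$. We observe random elements $X_1,\dots,X_n$ of $\mathbb R^\Lambda$ with common mean $\theta$. The corresponding white noise model, with sample size $m>0$, is
$$Y=\theta+Z/\sqrt m, \tag{1}$$
where $Z$ has independent standard normal coordinates. Probabilities in this model are denoted by $Q_{\theta,m}$.

In (1), estimators of nonlinear functionals have good exponential inequalities. An example is the estimator of $|\theta|^2$ of *Laurent and Massart* [13]. In order to carry their theory to the density model, *Bretagnolle* [1] studied the unbiased estimator of the squared norm of a wavelet projection. For the normalised degenerate part $U$ at each level, and up to dimensions of order $n^2$, he obtained
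$$P(|U|\ge Cx)\le \exp(6-2\sqrt x). \tag{B}$$
He also showed that $\sqrt x$ can be improved by at most a logarithm. The natural estimator thus has much heavier tails than in white noise.

For the mean itself, a change of estimator is known to cure this. *Lugosi and Mendelson* [14] proved that there is a universal $C_0$ with the following property. For $1\le x\le n/C_0$, some estimator satisfies
$$P\big(|\widehat\theta-\theta|>C_0\sqrt{(d+x)/n}\big)\le e^{-x} \tag{LM}$$
for every i.i.d. sample in $\mathbb R^d$ with covariance at most the identity.

We show that a cure exists for every real or Hilbert-valued statistic. We use neither independence nor any moment beyond the second.

**Hypothesis (M).** *There is a non-random $\theta$ such that, for every $i$ and every finitely supported $v$,*
$$E(\langle v,X_i\rangle\mid X_1,\dots,X_{i-1})=\langle v,\theta\rangle,\qquad E(\langle v,X_i\rangle^2\mid X_1,\dots,X_{i-1})\le |v|^2 .$$

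This implies $|\theta|\le1$. A *Gaussian statistic* $F$ is any measurable function of $Y$ and, possibly, of an independent variable with known law. An *estimator* is a measurable function of $X_1,\dots,X_n$. In Theorems 1–3 it depends on $F$, $n$ and $m$, but not on $\theta$ or on the law of the sample.

**Theorem 1.** *Let $0<\varepsilon<1$, $m=(1-\varepsilon)n$ and $\alpha=2/(2-\varepsilon)>1$. For every real Gaussian statistic $F$ there is an estimator $\widehat T$ such that, under (M), for every $t\in\mathbb R$,*
$$P(\widehat T>t)\le 320\,\varepsilon^{-2}\,Q_{\theta,m}(F>t)^\alpha,\qquad P(\widehat T<t)\le 8\,Q_{\theta,m}(F<t)^\alpha .$$

One estimator serves for all $\theta$ and all $t$. It therefore inherits the deviation and oracle inequalities of $F$, with the same thresholds.

To state the minimax consequence, let $\Theta$ be any subset of $\{|\theta|\le\delta\}$ and let $T$ be any real function on $\Theta$. Let $r_G(m,x)$ be the infimum of those $r$ for which $T(\theta)$ can be estimated in (1) within $r$, with probability at least $1-e^{-x}$, uniformly over $\Theta$. Define $r(n,x)$ in the same way, uniformly over all i.i.d. $n$-samples with mean in $\Theta$ and covariance at most the identity. Randomisation is allowed in both.

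**Corollary 1.** *If $0<\varepsilon<1$ and $x\ge (2/\varepsilon)\log(320/\varepsilon^2)$, then*
$$r_G(n,x)\le r(n,x)\le r_G\Big(\frac{1-\varepsilon}{1+\delta^2}\,n,\ x\Big).$$

Thus, as $\delta\to0$ and $x\to\infty$, Gaussian noise is least favourable up to a factor $1+o(1)$ in the sample size, uniformly in the functional, the parameter set and the dimension.

For statistics that are not real we have two results. The first is free of the dimension. The second loses nothing in the sample size.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $m=n/304$. For every Gaussian statistic $F$ with values in a separable Hilbert space $H$ there is an estimator $\widehat T$ such that, under (M), for every $z\in H$ and $r>0$,*
$$P(\|\widehat T-z\|>147\,r)\le C\,Q_{\theta,m}(\|F-z\|>r).$$

**Theorem 3.** *For every Gaussian statistic $F$ with values in a set of $k$ elements there is a randomised estimator $\widehat T$ such that, under (M), for every element $a$,*
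$$P(\widehat T=a)\le 2k\,Q_{\theta,n}(F=a).$$

**Corollary 2.** *For every $0<\eta<1$ there is $c>0$ with the following property. If $1\le d\le cx$ and $x\le cn$, some randomised estimator, depending on $x$, satisfies*
$$P\big(|\widehat\theta-\theta|>(1+\eta)\sqrt{2x/n}\big)\le e^{-x}$$
*for every i.i.d. sample in $\mathbb R^d$ with arbitrary mean $\theta$ and covariance at most the identity.*

The first two remarks below are proved in the *Discussion*.

**Remark 1:** Theorem 1 fails if the second moment in (M) is replaced by the variance and $\theta$ is unrestricted.

**Remark 2:** In Theorem 1, half-lines cannot be replaced by arbitrary Borel sets. In Theorem 3, $2k$ cannot be replaced by a constant.

**Remark 3:** We do not know whether Theorem 2 holds for arbitrary norms. We make no claim about computing time.

**Main application:** Let $\xi_1,\dots,\xi_n$ be i.i.d. with density $p$, let $(\varphi_\lambda)$ be any orthonormal system of $L^2$, and put $X_i=(\varphi_\lambda(\xi_i))_\lambda$. The mean $\beta$ of $X_i$ is the sequence of coefficients of $p$. If $\int t^2p\le b\int t^2$ on the span of the system, for instance if $p\le b$, then the $X_i/\sqrt b$ satisfy (M).

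The same holds in regression. There $X_i=(W_i\varphi_\lambda(\xi_i))_\lambda$, the system is orthonormal for the law of the design, and the responses need only satisfy $E(W_i^2\mid\xi_i)\le b$.

We write $\beta_S$ for the projection of $\beta$ on a subspace $S$ of $\ell^2(\Lambda)$.

**Theorem 4.** *Assume that the $X_i$ have mean $\beta$ and that the $X_i/\sqrt b$ satisfy (M), with $b$ known. Let $0<\varepsilon<1$ and $\sigma^2=b/((1-\varepsilon)n)$.*

*(a) For every subspace $S$ of finite dimension $D$ there is an estimator such that, for all $x>0$,*
$$P\Big(\big|\widehat T-|\beta_S|^2\big|>2\sigma|\beta_S|\sqrt{2x}+2\sigma^2(\sqrt{Dx}+x)\Big)\le656\,\varepsilon^{-2}e^{-x}.$$

*(b) Let $(S_j)$ be any countable family of subspaces of finite dimensions $D_j$, with weights $x_j>0$ such that $\Sigma=\sum_je^{-x_j}<\infty$. Put*
$$A(\beta)=\inf_j\Big\{|\beta-\beta_{S_j}|^2+\sigma^2\Big(1+4\sqrt{(D_j+1)x_j}+2x_j\Big)\Big\}.$$
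*There is an estimator such that, for all $x>0$,*
$$P\Big(\big|\widehat T-|\beta|^2\big|>A(\beta)+2\sigma|\beta|\sqrt{2x}\Big)\le328\,\varepsilon^{-2}(\Sigma+e^{-x}).$$

**Remark 4:** No localisation of the basis is required, and dimensions and weights may be arbitrarily large. On the other hand we need the bound $b$, whereas (B) involves the density only through $L^2$ quantities.

## 2. Discussion

*a) About Theorems 1–3.*

*a1) Heavy tails.* Estimators with Gaussian deviations under weak moment assumptions have been built one problem at a time: see [3, 5] for a real mean, [14] for a vector mean and [10] for the mean of a U-statistic. We know of no earlier published result covering arbitrary functionals.

Catoni [3] obtained the optimal radius $(1+o(1))\sqrt{2x/n}$ for $d=1$. For $d>1$, combining one-dimensional intervals loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [8] showed that this loss can be reduced by a constant factor when $x$ is large compared with $d$. Corollary 2 removes it when $d=o(x)$ and $x=o(n)$. The resulting constant is optimal already for Gaussian samples.

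*a2) Comparison of experiments.* The usual way to transfer results from white noise is Le Cam equivalence [18, 19]. For densities it requires smoothness above $1/2$ [2]. It also controls probabilities only up to an additive error, which hides large deviations. Our bounds are multiplicative. By Remark 2, they cannot be obtained by simulating $Y$ from the sample.

*a3) The method.* Instead of replacing $F$ by a U-statistic, we replace each indicator $1_{\{F>t\}}$ by a sum of U-statistics. This gives a signed substitute for the law of $F$, and $\widehat T$ is a median of it.

Several ingredients are classical.

- The comparison of a sample with a Poisson sample through factorial powers, in Lemma 5 of [1], was our starting point.
- The correspondence between Gaussian exponentials and Poisson products is that of the Wiener–Itô expansions [9]. Its effect on $L^2$ norms of likelihood ratios appears in Kunisky [11].
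- Comparisons such as Lemma 1 are related to the "less noisy" order of channels [15].
- The use of an $L^p\to L^2$ bound with $p<2$ to control a maximum over nested sets is the principle of Christ and Kiselev [4].

*Proof of Remark 1:* Take $d=1$ and $F=Y$. The law with mass $1/(1+R^2)$ at $0$ and the remaining mass at $\pm(1+R^2)/R$ has mean $\pm R$ and variance $1$. When all observations vanish, any estimator errs by more than $R/2$ for one of the two signs. This event has probability $(1+R^2)^{-n}$, while the corresponding Gaussian tails are at most $e^{-mR^2/8}$. Let $R\to\infty$.

*Proof of Remark 2:* Let $|\Lambda|=n=k$ and draw $q$ uniformly from $\{1/2,1\}^k$. Given $q$, let each $X_i$ independently equal $\sqrt{2k}$ times the $j$-th basis vector with probability $q_j/(2k)$, and $0$ otherwise. Then (M) holds with $\theta=q/\sqrt{2k}$.

Let $F$ be the index of the smallest coordinate of $Y$. For $m=cn$ with $c$ fixed, $\sqrt{2k}\,Y_j=q_j+\sqrt{2/c}\,Z_j$. The minima of the $Z_j$ over the groups $\{q_j=1/2\}$ and $\{q_j=1\}$ differ by $o(1)$ in probability. Hence $q_F=1$ with probability tending to $0$.

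In the sample, changing $q_j$ from $1/2$ to $1$ multiplies the likelihood by at least $(1-1/(2k))^k\ge1/2$. So every event $\{q_j=1\}$ has posterior probability at least $1/3$. Every estimator therefore falls outside $\{j:q_j=1/2\}$ with probability at least $1/3$, on average over $q$.

*b) About the main application.*

Take the Haar space with $D=n$ cells and the uniform density, so that $|\beta_S|^2=1$. The unbiased estimator is the number of ordered pairs of distinct observations in a common cell, divided by $n-1$. It is at least $4$ when the first $\lceil2\sqrt n\rceil+1$ points share a cell, an event of probability $n^{-\lceil2\sqrt n\rceil}$. For the same deviation, Theorem 4(a) with $b=5$ and $\varepsilon=1/2$ gives $Ce^{-cn}$.

Thus no refinement of (B), not even the inequality of Giné, Latała and Zinn [6], can give Theorem 4(a) for the U-statistic itself. The adaptive estimators of [7, 12] rely on such inequalities, for kernels or piecewise constant models. Theorem 4(b) has the white noise form of [13] for every family of subspaces.

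## 3. Proofs

Throughout, (M) is assumed, and $C$ denotes a universal constant which may change from line to line.

**1: Products in place of exponentials**

**Lemma 1.** *To each bounded Borel function $f$ on $\mathbb R^\Lambda$ one can associate an estimator $Uf$ such that, under every law satisfying (M), $U$ is almost surely linear, $U1=1$, and*
$$E(Uf)^2\le 2\int f^2\,dQ_{\theta,n}. \tag{2}$$

*Proof.* For finitely supported $v$ and $0\le j\le n$, set
$$e_v(y)=\exp\big(n\langle v,y\rangle-n|v|^2/2\big),\qquad U_je_v=\prod_{i\le j}(1+\langle v,X_i\rangle).$$
The $e_v$ are linearly independent, so $U_j$ extends linearly to their span $\mathcal E$. Expanding the product shows that $U_jf$ is a sum of U-statistics of orders $0,\dots,j$. Let $N$ be Poisson with mean $n$, and define
$$U=\sum_{j=0}^nP(N=j\mid N\le n)\,U_j .$$
Since $e_0=1$, we have $U1=1$.

Fix $f=\sum_ac_ae_{v_a}\in\mathcal E$ and consider the matrix
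$$K_{ab}=1+\langle v_a+v_b,\theta\rangle+\langle v_a,v_b\rangle .$$
By (M), the matrix
$$E\big((1+\langle v_a,X_j\rangle)(1+\langle v_b,X_j\rangle)\mid X_1,\dots,X_{j-1}\big)$$
is almost surely $\preceq K$ in the order of quadratic forms. In particular $K\succeq0$.

Let $G^{(j)}_{ab}=E(U_je_{v_a}\,U_je_{v_b})$, and write $\circ$ for the entrywise product. Conditioning on $X_1,\dots,X_{j-1}$ shows inductively that these entries are finite and that $G^{(j)}\preceq G^{(j-1)}\circ K$. By Schur's product theorem, $G^{(j)}\preceq K^{\circ j}$ for $j\le n$, and $K^{\circ j}\succeq0$ for all $j$. As $P(N\le n)\ge1/2$, Jensen's inequality gives
$$E(Uf)^2\le2\sum_{j\ge0}P(N=j)\sum_{a,b}c_ac_bK_{ab}^{\,j}=2\sum_{a,b}c_ac_b\,e^{n(K_{ab}-1)} .$$
Since $\int e_{v_a}e_{v_b}\,dQ_{\theta,n}=e^{n(K_{ab}-1)}$, this proves (2) on $\mathcal E$.

The space $\mathcal E$ is dense in $L^4(Q_{0,n})$. For bounded $f$, choose $f_l\in\mathcal E$ within $2^{-l}$ of $f$ in that space. The density $dQ_{\theta,n}/dQ_{0,n}$ has $L^2$ norm $e^{n|\theta|^2/2}\le e^{n/2}$, so
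$$\|f-f_l\|_{L^2(Q_{\theta,n})}\le e^{n/4}2^{-l}.$$
By (2), $Uf_l$ converges almost surely and in $L^2$ under every law satisfying (M). Define $Uf$ as this limit where it exists, and as $0$ elsewhere. The definition does not involve the law. Inequality (2) passes to the limit. It also shows that, almost surely, the limit does not depend on the approximating sequence, which gives linearity. □

**2: Smoothing**

Let $m=(1-\varepsilon)n$ with $0\le\varepsilon<1$. Let $F$ be a Gaussian statistic with values in any measurable space, and let $\mu$ be its law under $Q_{\theta,m}$. For bounded measurable $h$, put
$$Sh(y)=E\,h\Big(F\big(y+\sqrt{1/m-1/n}\;Z'\big)\Big),\qquad M(h)=U(Sh).$$
The expectation is over a copy $Z'$ of $Z$ and over the randomisation of $F$. Then $M$ is almost surely linear and $M(1)=1$. We write $M(A)$ for $M(1_A)$. Each estimator below uses only countably many of the variables $M(h)$.

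**Lemma 2.** $\quad E\,M(h)^2\le2\|h\|^2_{L^{2-\varepsilon}(\mu)}\le 2\int h^2d\mu$.

*Proof.* Nelson's hypercontractive inequality [16] states that, for $0\le\rho\le1$,
$$\big\|E\big(g(\rho Z+\sqrt{1-\rho^2}Z')\mid Z\big)\big\|_2\le\|g(Z)\|_{1+\rho^2}.$$
Take $\rho^2=m/n$, and let $g(z)$ be $h(F(\theta+z/\sqrt m))$ averaged over the randomisation. The conditional expectation on the left is then $Sh(\theta+Z/\sqrt n)$. The right side is at most $\|h\|_{L^{2-\varepsilon}(\mu)}$ by Jensen's inequality. Now apply (2). □

For sets, this reads $E\,M(A)^2\le2\mu(A)^\alpha$. An exponent $\alpha>1$ yields the following maximal inequality, proved in Appendix 1.

**Lemma 3.** *If $\varepsilon>0$, then for every real measurable function $R$ and every $t\in\mathbb R$,*
$$E\sup_{s\in\mathbb Q,\ s\ge t}M(R>s)^2\le80\,\varepsilon^{-2}\mu(R>t)^\alpha .$$

**3: Proof of Theorem 1 and Corollary 1**

Set
$$\widehat T=\sup\{s\in\mathbb Q:\ M((s,\infty))\ge1/2\}.$$
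If $\widehat T>t$, then $M((s,\infty))\ge1/2$ for some rational $s>t$. Lemma 3 and Markov's inequality give the first bound.

Let $s<t$ be rational. If $\widehat T<s$, then almost surely $M((-\infty,s])>1/2$. By Lemma 2,
$$P(\widehat T<s)\le8\,\mu((-\infty,s])^\alpha\le8\,\mu((-\infty,t))^\alpha .$$
Letting $s\uparrow t$ gives the second bound. The two bounds also show that $\widehat T$ is almost surely finite. □

In Corollary 1, the first inequality holds because Gaussian samples with identity covariance belong to the class, and their mean is sufficient.

For the second, the $X_i/\sqrt{1+\delta^2}$ satisfy (M). After rescaling, the associated white noise has mean $\theta$ and sample size $(1-\varepsilon)n/(1+\delta^2)$. If $F$ errs by more than $r$ with probability at most $e^{-x}$, then $\widehat T$ does so with probability at most $320\varepsilon^{-2}e^{-\alpha x}$. This is at most $e^{-x}$, because $\alpha-1\ge\varepsilon/2$. □

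**4: Proof of Theorem 2**

We first raise the Gaussian error probabilities to a power, by the majority device of [17]. From $Y$ with law $Q_{\theta,n/2}$ and independent copies $Z_1,\dots,Z_{152}$ of $Z$, with average $\overline Z$, form
$$Y_l=Y+(Z_l-\overline Z)/\sqrt m .$$
Since $152m=n/2$, the $Y_l$ are independent with law $Q_{\theta,m}$. They yield independent copies $F_l$ of $F$. Among the closed balls centred at some $F_l$ and containing more than half of the copies, take a smallest one, and let $F^*$ be its centre.

If more than half of the copies lie within $r$ of $z$, the chosen ball has radius at most $2r$ and contains one of them. Then $\|F^*-z\|\le3r$. Hence
$$Q_{\theta,n/2}(\|F^*-z\|>3r)\le2^{152}\,Q_{\theta,m}(\|F-z\|>r)^{76}. \tag{3}$$
We apply step 2 to $F^*$ with $\varepsilon=1/2$, so $\mu$ is now the law of $F^*$.

Since $M$ is signed, two disjoint balls may both have mass above $1/2$. We therefore ask more of a ball before accepting it. For integers $N\ge1$, define
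$$\psi_N(r)=P\big(\mathrm{Binomial}(2N,e^{-r^2})\ge N\big),\qquad B_N(z,s)=M\big(\psi_N(\|\cdot-z\|/s)\big).$$
Fix an enumerated countable dense set $H_0\subset H$, and call the numbers $2^i$, $i\in\mathbb Z$, *scales*. For $z\in H_0$ and a scale $u$, the pair $(z,u)$ is *accepted at level $N$* if, for every scale $s\ge u$:

(i) $B_{N'}(z,s)>1/2$ for all $N'\ge N$;

(ii) $B_N(z',s)<1/2$ for all $z'\in H_0$ with $3s\le\|z'-z\|<6s$.

The pair is *accepted* if it is accepted at some level. Appendix 2 proves the main estimate.

**Lemma 4.** $\quad P\big((z,u)\text{ is not accepted}\big)\le C\,\mu(\|\cdot-z\|>u/4)^{1/76}$.

Any two accepted pairs satisfy
$$\|z-z'\|<3\max(u,u'). \tag{4}$$
Indeed, suppose that their levels are $N\le N'$ and that (4) fails. There is a scale $s\ge\max(u,u')$ with $3s\le\|z-z'\|<6s$. Condition (i) for $(z,u)$ gives $B_{N'}(z,s)>1/2$, while (ii) for $(z',u')$ gives $B_{N'}(z,s)<1/2$.

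We now define $\widehat T$. If no pair is accepted, put $\widehat T=0$. If there is a smallest scale with an accepted pair, let $\widehat T$ be the first accepted centre at that scale. Otherwise there are accepted pairs at arbitrarily small scales. By (4), the first accepted centres at these scales converge, and we let $\widehat T$ be their limit. In all cases, $\|\widehat T-z\|\le3u$ for every accepted pair $(z,u)$.

Given $z_0\in H$ and $r>0$, choose $z\in H_0$ within $r$ of $z_0$, and a scale $u\in[8r,16r)$. The ball of centre $z$ and radius $u/4$ contains that of centre $z_0$ and radius $r$. By Lemma 4,
$$P(\|\widehat T-z_0\|>49r)\le C\,\mu(\|\cdot-z_0\|>r)^{1/76}.$$
Replace $r$ by $3r$ and use (3). □

**5: Proof of Theorem 3 and Corollary 2**

Use step 2 with $\varepsilon=0$, and put $M_a=M(\{a\})$. Almost surely $\sum_aM_a=1$, so $\sum_aM_a^2\ge1/k$. Select $a$ with probability proportional to $M_a^2$. Then
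$$P(\widehat T=a)\le k\,EM_a^2\le2k\,\mu(\{a\}).\qquad\square$$

For Corollary 2, let $\gamma=\eta/10$ and $r=\sqrt{2x/n}$. Below, $c$ is taken small enough in terms of $\eta$. Note that $x\ge1/c$.

Apply (LM), with $2x$ in place of $x$, to the first $\lceil\gamma n\rceil$ observations. We obtain $\theta_0$ such that $|\theta_0-\theta|\le Rr$ with probability at least $1-e^{-2x}$, where $R\ge1$ depends only on $\eta$. We may assume that $(Rr)^2\le\gamma$ and that $n_1\ge(1-2\gamma)n$ observations remain.

Condition on a value of $\theta_0$ with $|\theta_0-\theta|\le Rr$. The remaining vectors $(X_i-\theta_0)/\sqrt{1+\gamma}$ satisfy (M). In the original coordinates, the associated white noise is $\theta+\sigma Z$, with
$$\sigma=\sqrt{(1+\gamma)/n_1}\le(1+2\gamma)/\sqrt n .$$
Let $F$ project this observation on the ball of centre $\theta_0$ and radius $Rr$, and then round it to a $\gamma r$-net of that ball with $k\le(3R/\gamma)^d$ points. Then $|F-\theta|\le\sigma|Z|+\gamma r$.

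By Gaussian concentration, outside an event of probability $e^{-(1+\gamma)x}$,
$$|Z|\le\sqrt d+\sqrt{2(1+\gamma)x}\le(1+\gamma)\sqrt{2x},$$
and then $|F-\theta|\le(1+5\gamma)r$. By Theorem 3, the total probability of failure is at most
$$e^{-2x}+2(3R/\gamma)^de^{-(1+\gamma)x}\le e^{-x}.\qquad\square$$

**6: Proof of Theorem 4**

After rescaling, the white noise is $Y=\beta+\sigma Z$. The Gaussian computation is that of [13], whose Lemma 1 states
$$P\big(\chi_D^2>D+2\sqrt{Dx}+2x\big)\le e^{-x},\qquad P\big(\chi^2_D<D-2\sqrt{Dx}\big)\le e^{-x}. \tag{5}$$
For a subspace $S$ of dimension $D$,
$$|Y_S|^2=|\beta_S|^2+2\sigma\langle\beta_S,Z\rangle+\sigma^2|Z_S|^2, \tag{6}$$
where $|Z_S|^2$ has law $\chi_D^2$. Each tail of $\langle\beta_S,Z\rangle$ beyond $|\beta_S|\sqrt{2x}$ has probability at most $e^{-x}$.

(a) Take $F=|Y_S|^2-\sigma^2D$. By (5) and (6), each of the two tails in the statement has Gaussian probability at most $2e^{-x}$. Apply Theorem 1.

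(b) Take
$$F=\sup_j\big\{|Y_{S_j}|^2-\sigma^2\kappa_j\big\},\qquad\kappa_j=D_j+1+2\sqrt{(D_j+1)x_j}+2x_j .$$
Enlarging $S_j$ to $S_j+\mathbb R\beta$ can only increase $|Y_{S_j}|$. Apply (5) and (6) to the enlarged spaces. By the Borel–Cantelli lemma, $F$ is almost surely finite. By the union bound, $F\le|\beta|^2+2\sigma|\beta|\sqrt{2x}$ outside an event of probability $\Sigma+e^{-x}$.

For each fixed $j$, (5) and (6) also give
$$F\ge|\beta|^2-|\beta-\beta_{S_j}|^2-2\sigma|\beta|\sqrt{2x}-\sigma^2\big(\kappa_j-D_j+2\sqrt{D_jx_j}\big)$$
outside an event of probability $e^{-x_j}+e^{-x}\le\Sigma+e^{-x}$. Let $j$ run through a minimising sequence for $A(\beta)$, and apply Theorem 1. □

## Appendix 1: Proof of Lemma 3

By monotone convergence it suffices to treat finitely many values of $s$. Put $q=\mu(R>t)$. The case $q=0$ is immediate from Lemma 2.

Otherwise, index the variable $M(R>s)$ by $u=\mu(R>s)/q\in[0,1]$ and call it $G_u$. By Lemma 2, variables with the same index agree almost surely. Add $G_0=0$. On the resulting finite index set $J$,
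$$\|G_u-G_{u'}\|_2\le\sqrt2\,q^{\alpha/2}|u-u'|^{\alpha/2}.$$

Cut $[0,1]$ into $2^j$ dyadic intervals, closed on the left, the last one containing $1$. Let $\pi_j(u)$ be the smallest point of $J$ in the interval containing $u$. Then $\pi_0(u)=0$, and $\pi_j(u)=u$ for large $j$.

We can have $\pi_{j+1}(u)\ne\pi_j(u)$ only when $u$ lies in the right half of its interval. So there are at most $2^j$ such pairs $(\pi_j(u),\pi_{j+1}(u))$, each of length at most $2^{-j}$. Bounding a maximum of squares by their sum, we get
$$\big\|\max_{u\in J}|G_u|\big\|_2\le\sqrt2\,q^{\alpha/2}\sum_{j\ge0}2^{j/2}2^{-j\alpha/2}=\frac{\sqrt2\,q^{\alpha/2}}{1-2^{-(\alpha-1)/2}} .$$
Finally $\alpha-1\ge\varepsilon/2$, and by concavity $1-2^{-\varepsilon/4}\ge(1-2^{-1/4})\varepsilon\ge\varepsilon/\sqrt{40}$. □

## Appendix 2: Proof of Lemma 4

Translate so that $z=0$, and write $a$ for the variable in $H$. Let $\mathcal B=\{\|a\|\le u/4\}$ and $q=\mu(\mathcal B^c)$. Fix a level $N$.

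**1: The function $\psi_N$**

This function decreases continuously from $1$ to $0$, and
$$1-\psi_N(r)\le\tbinom{2N}{N}(1-e^{-r^2})^N\le(4r^2)^N. \tag{a1}$$
Expanding the binomial probabilities gives
$$\psi_N(r)=\sum_{j=N}^{2N}c_je^{-jr^2},\qquad\sum_j|c_j|\le\sum_{i\ge N}\tbinom{2N}{i}2^{2N-i}\le8^N. \tag{a2}$$

**2: Bound for condition (i)**

Let $W_0$ and $W_1$ be the suprema of $|M(\|a\|>R)|$ over rational $R\ge0$ and rational $R\ge u/4$ respectively. By Lemma 3, $EW_0^2\le C$ and $EW_1^2\le Cq$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\chi(0)=0$. It is a uniform limit of finite sums $\sum_i(\chi(R_i)-\chi(R_{i-1}))1_{\{r>R_i\}}$, where the rationals $0=R_0<R_1<\cdots$ include $u/4$. Passing to the limit by Lemma 2, we obtain, almost surely,
$$|M(\chi(\|a\|))|\le\chi(u/4)\,W_0+W_1\qquad\text{and}\qquad|M(\chi(\|a\|))|\le W_0. \tag{a3}$$
By (a1) and (a3), for all $N'\ge N$ and all scales $s\ge u$,
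$$|1-B_{N'}(0,s)|\le4^{-N}W_0+W_1 .$$
So (i) fails with probability at most $C(16^{-N}+q)$.

**3: Bound for condition (ii)**

Let $\Phi$ be a bounded Borel map from $H$ to a separable Hilbert space, with coordinates $\Phi_i$, and let $V$ be a countable subset of that space. By Lemma 2, $M(\langle\Phi,v\rangle)=\sum_iv_iM(\Phi_i)$ in $L^2$ for each $v$. The Cauchy–Schwarz inequality then gives
$$E\sup_{v\in V}M(\langle\Phi,v\rangle)^2\le2\sup_{v\in V}\|v\|^2\int\|\Phi\|^2d\mu . \tag{a4}$$

Fix $N\le j\le2N$ and a scale $s\ge u$, and put $\tau=j/s^2$. For $w\in H_0$ with $3s\le\|w\|<6s$, write
$$e^{-\tau\|a-w\|^2}=e^{-\tau\|w\|^2}e^{-\tau\|a\|^2}+h_w(a),\qquad h_w(a)=e^{-\tau\|w\|^2-\tau\|a\|^2}\big(e^{2\tau\langle a,w\rangle}-1\big).$$
By (a3), the image under $M$ of the first term is at most $e^{-9j}(1+W_0)$ in absolute value. It remains to bound $\Delta_{j,s}=\sup_w|M(h_w)|$.

Let $\Gamma(a)=\bigoplus_{l\ge1}a^{\otimes l}/\sqrt{l!}$, so that $\langle\Gamma(a),\Gamma(w)\rangle=e^{\langle a,w\rangle}-1$. We factor $h_w$ differently inside and outside $\mathcal B$.

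*Inside.* We have $h_w1_{\mathcal B}=\langle\Phi,v_w\rangle$, where
$$\Phi(a)=1_{\mathcal B}(a)\,e^{-\tau\|a\|^2}\Gamma(2\sqrt\tau a),\qquad v_w=e^{-\tau\|w\|^2}\Gamma(\sqrt\tau w).$$
Here $\|v_w\|^2\le e^{-\tau\|w\|^2}\le e^{-9j}$. By convexity of $\sinh$ on $[0,\infty)$,
$$\|\Phi(a)\|^2=2\sinh(2\tau\|a\|^2)\,1_{\mathcal B}(a)\le(u/s)^2e^{2j}.$$

*Outside.* We have $h_w1_{\mathcal B^c}=\langle\Phi',v'_w\rangle$, where
$$\Phi'(a)=1_{\mathcal B^c}(a)\,e^{-\tau\|a\|^2}\Gamma(\sqrt\tau a),\qquad v'_w=e^{-\tau\|w\|^2}\Gamma(2\sqrt\tau w).$$
Here $\|v'_w\|^2\le e^{2\tau\|w\|^2}\le e^{72j}$, and
$$\|\Phi'(a)\|^2\le\big(e^{-\tau\|a\|^2}-e^{-4\tau\|a\|^2}\big)1_{\mathcal B^c}(a).$$
Doubling $s$ divides $\tau$ by $4$. These last bounds therefore telescope over the scales, and their sum is at most $1_{\mathcal B^c}(a)$.

Apply (a4) to both parts and sum over the scales $s\ge u$:
$$\sum_sE\Delta_{j,s}^2\le4\Big(\frac43e^{-7j}+e^{72j}q\Big).$$
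Put $\Delta^2=\sum_{j=N}^{2N}\sum_s\Delta_{j,s}^2$. By (a2), all the variables in (ii) are almost surely bounded by
$$8^N\big(e^{-9N}(1+W_0)+\Delta\big).$$
Since $64<e^5$, the second moment of this bound is at most $C(e^{-2N}+e^{149N}q)$.

**4: Choice of the level**

By Markov's inequality and the bound for (i), for every $N\ge1$,
$$P\big((z,u)\text{ is not accepted}\big)\le C\big(e^{-2N}+e^{149N}q\big).$$
If $q=0$, let $N\to\infty$. If $q=1$, there is nothing to prove. Otherwise take $N=\lceil\log(1/q)/151\rceil$, which gives the bound $Cq^{2/151}\le Cq^{1/76}$. □

## References

[1] J. Bretagnolle, A new large deviation inequality for U-statistics of order 2. *ESAIM Probab. Statist.* **3** (1999) 151-162.

[2] L.D. Brown and C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** (1998) 279-287.

[3] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** (2012) 1148-1185.

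[4] M. Christ and A. Kiselev, Maximal functions associated to filtrations. *J. Funct. Anal.* **179** (2001) 409-425.

[5] L. Devroye, M. Lerasle, G. Lugosi and R.I. Oliveira, Sub-Gaussian mean estimators. *Ann. Statist.* **44** (2016) 2695-2725.

[6] E. Giné, R. Latała and J. Zinn, Exponential and moment inequalities for U-statistics, in *High Dimensional Probability II*. Birkhäuser (2000) 13-38.

[7] E. Giné and R. Nickl, A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** (2008) 47-61.

[8] S. Gupta, S.B. Hopkins and E. Price, Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *Conference on Learning Theory* (2024).

[9] K. Itô, Spectral type of the shift transformation of differential processes with stationary increments. *Trans. Amer. Math. Soc.* **81** (1956) 253-263.

[10] E. Joly and G. Lugosi, Robust estimation of U-statistics. *Stochastic Process. Appl.* **126** (2016) 3760-3773.

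[11] D. Kunisky, Hypothesis testing with low-degree polynomials in the Morris class of exponential families (2020) arXiv:2011.03693.

[12] B. Laurent, Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Statist.* **9** (2005) 1-18.

[13] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** (2000) 1302-1338.

[14] G. Lugosi and S. Mendelson, Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47** (2019) 783-794.

[15] A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** (2018) 5704-5743.

[16] E. Nelson, The free Markoff field. *J. Funct. Anal.* **12** (1973) 211-227.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[18] M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** (1996) 2399-2430.

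[19] K. Ray and J. Schmidt-Hieber, The Le Cam distance between density estimation, Poisson processes and Gaussian white noise (2016) arXiv:1608.01824.
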